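# Convex Calibrated Surrogates for Low-Rank Losses with Logarithmically Many Reads and Polynomial-Time Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramaswamy, Agarwal and Tewari showed that every loss matrix of rank $d$ has a calibrated least-squares surrogate on $\mathbb R^d$. Predicting with it requires evaluating all $d$ learned functions and solving an optimization problem that can be NP-hard. We show that neither cost is needed at prediction time. Adding $2d+1$ coordinates and a label-independent penalty gives a convex calibrated surrogate whose prediction mapping reads only $\lceil\log_2(d+1)\rceil+1$ coordinates, however many predictions there are. The mapping runs in polynomial time whenever the loss is succinctly described. For the standard subset ranking losses, the number of reads is within one of the minimum over all convex calibrated surrogates of any dimension. A second construction is smooth and strongly convex, has a polynomial regret constant, and calls the hard optimization only during training. In particular, mean average precision and pairwise disagreement admit convex surrogates with polynomial-time prediction that are calibrated for all distributions.

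## 1 Introduction

A surrogate method has two parts: a convex loss minimized in training, and a mapping that turns learned scores into a prediction. Ramaswamy, Agarwal and Tewari [1, Theorem 3] supplied both for every loss of the form $\ell(y,t)=\alpha_y^\top\beta_t+c$ with $\alpha_y,\beta_t\in\mathbb R^d$. They proved that the pair
$$\psi^*(y,u)=\|u-\alpha_y\|^2,\qquad \mathrm{pred}^*(u)\in\operatorname{argmin}_t u^\top\beta_t$$
is calibrated. The obstacle they identified is $\mathrm{pred}^*$. It is NP-hard for pairwise disagreement (PD), and their conjecture that it is NP-hard for mean average precision (MAP) was recently proved [2]. Their efficient replacements are calibrated only under noise conditions.

Later work extended the theorem to other surrogates and added regret bounds [3–7]. It also showed that the dimension cannot be reduced much for many losses [8–10]. The general constructions in this line of work still read the whole score vector and optimize over the predictions. Tree-based methods [11, 12] read $O(\log k)$ scores when there are $k$ predictions, but they learn about $k$ functions, in stages or by a fixed-point iteration. For rankings of $r$ documents, $k=r!$.

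We strengthen the theorem of [1] under the same low-rank hypothesis. Our main result reduces the number of scores read from $d$ to $\lceil\log_2(d+1)\rceil+1$ and removes the optimization from the prediction mapping. We prove a lower bound that matches this to within one read. We then give a well-conditioned surrogate with polynomial-time prediction. For succinctly described losses, the comparison is as follows.

| | Dimension | Scores read | Prediction | Regret constant |
|---|---|---|---|---|
| [1, 4, 5] | $d$ | $d$ | can be NP-hard | $1$ |
| Theorem 3 | $3d+1$ | $\lceil\log_2(d+1)\rceil+1$ | polynomial time | $2^{\mathrm{poly}}$ |
| Theorem 6 | polynomial | polynomial | polynomial time | polynomial |

These gains have a price. The dimension grows, and the hard computation moves into the surrogate. We do not claim that the surrogate of Theorem 3 can be evaluated efficiently. The surrogate of Theorem 6 needs polynomially many calls to $\mathrm{pred}^*$, and some such cost is unavoidable unless P = NP.

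**Paper outline.** Section 2 fixes notation. Section 3 proves the main theorem and states the lower bound and the well-conditioned variant, whose proofs are in the appendix. Sections 4–6 treat subset ranking.

## 2 Preliminaries and Background

**Setup.** Let $\mathcal Y=[n]$ be the labels, $\mathcal T=[k]$ the predictions, $\ell:\mathcal Y\times\mathcal T\to\mathbb R_+$ the loss, and $\Delta_n$ the probability simplex. A surrogate $\psi:\mathcal Y\times\mathbb R^D\to[0,\infty]$ is convex if each $\psi(y,\cdot)$ is convex. We write $\ell_t$ and $\psi(w)$ for the corresponding vectors indexed by $y$, and set $0\cdot\infty=0$. Norms are Euclidean. For $p\in\Delta_n$, put
$$\mathrm{regret}^\ell_p(t)=p^\top\ell_t-\min_{t'}p^\top\ell_{t'},\qquad \mathrm{regret}^\psi_p(w)=p^\top\psi(w)-\inf_{w'}p^\top\psi(w').$$

**Definition 1** (Calibration). *A pair $(\psi,\mathrm{pred})$, with $\mathrm{pred}:\mathbb R^D\to\mathcal T$, is $\ell$-calibrated if for all $p\in\Delta_n$,*
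$$\inf_{w:\ \mathrm{regret}^\ell_p(\mathrm{pred}(w))>0}p^\top\psi(w)>\inf_w p^\top\psi(w).$$

Our surrogates are finite and satisfy the stronger property
$$\mathrm{regret}^\ell_p(\mathrm{pred}(w))\le C\sqrt{\mathrm{regret}^\psi_p(w)}\qquad\text{for all }p,w.\tag{1}$$
This implies calibration because $\mathcal T$ is finite. By Jensen's inequality, the same bound holds for the excess risks of a learned model.

**Low-rank losses.** We allow a label-dependent offset and assume, with $d\ge1$, that
$$\ell(y,t)=\alpha_y^\top\beta_t+c_y,\qquad \alpha_y,\beta_t\in\mathbb R^d,\quad\|\alpha_y\|\le1,\quad\|\beta_t\|\le\tfrac12.\tag{2}$$
The norm bounds only rescale the loss. Let $\mu^p=\sum_yp_y\alpha_y$ and $\mathrm{reg}_z(t)=\max_{t'}z^\top(\beta_t-\beta_{t'})$. Then $\mathrm{reg}_z(t)$ is 1-Lipschitz in $z$, and $\mathrm{regret}^\ell_p(t)=\mathrm{reg}_{\mu^p}(t)\le1$.

**Cost of prediction.** Reading a coordinate of $w$ means evaluating one learned function on the test instance.

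**Definition 2** (Depth). *A mapping $\mathbb R^D\to\mathcal T$ has depth $0$ if it is constant. It has depth at most $R$ if there is a coordinate $i$ such that, on each hyperplane $\{w_i=a\}$, it agrees with a mapping of depth at most $R-1$.*

Thus depth counts adaptive reads.

Give the predictions distinct names of $b\ge1$ bits. We call the loss *succinct* if $N\beta_t\in\mathbb Z^d$ for a known integer $N\ge1$, and a polynomial-time procedure recognizes names and returns $\beta_t$ from the name of $t$. Real inputs are given as finite binary fractions. "Polynomial" refers to $d+b+\log N$ and the input length.

## 3 Calibrated Surrogates with Fast Prediction for Low-Rank Losses

Our main result is the following.

**Theorem 3.** *Let $\ell$ satisfy (2). There are $\Phi:\mathbb R^d\times\mathbb R^{2d+1}\to\mathbb R_+$ and $\mathrm{pred}:\mathbb R^{3d+1}\to\mathcal T$ such that, for*
$$\psi(y,(u,v))=\|u-\alpha_y\|^2+\Phi(u,v),$$
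*the following hold.*

*(a) $\psi$ is convex and (1) holds with a finite $C$. Hence $(\psi,\mathrm{pred})$ is $\ell$-calibrated.*

*(b) $\mathrm{pred}$ has depth at most $\lceil\log_2(d+1)\rceil+1$.*

*(c) If $\ell$ is succinct, then $\mathrm{pred}$ runs in polynomial time and $\log C=O(d^2(b+\log(2dN)))$.*

*Proof.* We first show that the optimal $v$ can be made any $\frac12$-Lipschitz function of $\mu^p$. We then cover $\mathbb R^d$ by $d+1$ closed sets, on each of which a single number encodes a good prediction in a way that tolerates noise. A binary search decides which number to read.

**Step 1: a convex penalty for any Lipschitz map.** Let $h:\mathbb R^d\to\mathbb R^{2d+1}$ be $\frac12$-Lipschitz, and define
$$\Phi(u,v)=\sup_{z\in\mathbb R^d}\big\{\|v-h(z)\|^2-\|u-z\|^2\big\}.$$
Taking $z=u$, and using $\|v-h(z)\|^2\le2\|v-h(u)\|^2+\frac12\|u-z\|^2$, gives
$$\|v-h(u)\|^2\le\Phi(u,v)\le2\|v-h(u)\|^2.\tag{3}$$
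For fixed $z$, the function $\|u-\alpha_y\|^2-\|u-z\|^2$ is affine in $u$. So $\psi(y,\cdot)$ is a supremum of convex functions, and is convex. By (3), the minimizer of $p^\top\psi$ is $(\mu^p,h(\mu^p))$. Taking $z=\mu^p$ in the supremum gives
$$\mathrm{regret}^\psi_p(u,v)=\|u-\mu^p\|^2+\Phi(u,v)\ge\|v-h(\mu^p)\|^2.\tag{4}$$

**Step 2: flats and gaps.** For nonempty $S\subseteq\mathcal T$, let $\mathrm{cl}(S)$ be the set of $t$ such that $\beta_t$ lies in the affine hull of $\{\beta_s:s\in S\}$. We call $\mathrm{cl}(S)$ a *flat* and give it the dimension of that hull. A proper flat $F\ne\mathcal T$ has dimension at most $d-1$. Its *gap* is the 1-Lipschitz function
$$g_F(z)=\Big(\min_{t\notin F,\ t'\in F}z^\top(\beta_t-\beta_{t'})\Big)_+.$$
Flats with positive gap at $z$ are initial segments of the ordering by $z^\top\beta_t$, so they are nested. Hence at most one of them has any given dimension $j\in\{0,\dots,d-1\}$. Call it $F_j(z)$ and its gap $g_j(z)$, with $g_j(z)=0$ if there is none. Each $g_j$ is the maximum of $0$ and finitely many gaps, so it is 1-Lipschitz.

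Let $\kappa\ge1$ bound the $\ell_1$-norm of the coefficients whenever some $\beta_t$ is written as an affine combination of affinely independent vectors $\beta_s$.

*Claim. For every $z$ and $\delta>0$ there is a flat $F$ such that $\mathrm{reg}_z(t)\le d\kappa^d\delta$ for all $t\in F$, and either $F=\mathcal T$ or $g_F(z)\ge\delta$.*

Start from $t_0$ with $\mathrm{reg}_z(t_0)=0$. Let $A_j$ be the largest regret on $F=\mathrm{cl}\{t_0,\dots,t_j\}$, so that $A_0=0$. If $F\ne\mathcal T$ and $g_F(z)<\delta$, pick $t_{j+1}\notin F$ with regret below $A_j+\delta$. Regret is an affine function of $\beta_t$, so $A_{j+1}\le\kappa(A_j+\delta)$. The dimension increases at each step, so the process stops at some $j\le d$. Then $A_j\le(\kappa+\dots+\kappa^j)\delta$, which proves the claim.

**Step 3: the codes.** Put $m=d+1$ and $\lambda=2^{db+2}$. Encode lists of $d$ strings of $b$ bits by the integers $1,\dots,2^{db}$. For each proper flat $F$, fix a list of $d$ names that generates it, with repetitions allowed. Let $M(F)\in[1,\lambda/4]$ be the code of this list.

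For $i\in\{0,\dots,d\}$, let $Z_i$ be the set of $z$ for which no $g_j(z)$ lies in
$$\bigcup_{a\ge0}\big(\lambda^{-am-i-1},\ \lambda^{-am-i}\big),$$
where $a$ ranges over integers. Each $Z_i$ is closed and contains $0$. The $d+1$ excluded sets are disjoint and there are only $d$ numbers $g_j(z)$, so the $Z_i$ cover $\mathbb R^d$.

Fix $i$ and $z\in Z_i$. For each $j$ with $g_j(z)>0$, let $a_j$ be the least integer $a\ge0$ with $g_j(z)\ge\lambda^{-am-i}$, and let $n_j=ma_j+j+1$. The $n_j$ are distinct. Define
$$\chi_i(z)=\sum_{j:\,g_j(z)>0}M(F_j(z))\,\lambda^{-n_j}.$$
Each flat with a positive gap thus occupies one base-$\lambda$ digit. Its position satisfies
$$\lambda^{-2m}\min\{g_j(z),1\}\le\lambda^{-n_j}\le\lambda^{d-1}g_j(z).\tag{5}$$
The upper bound follows from $\lambda^{-ma_j}\le\lambda^ig_j(z)$. The lower bound follows from $n_j<m(a_j+1)$, together with $g_j(z)<\lambda^{-m(a_j-1)}$ when $a_j\ge1$.

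We check that $\chi_i$ is Lipschitz on $Z_i$. Suppose the $j$-th terms at $z,z'\in Z_i$ differ, and say $g=g_j(z)\ge g_j(z')$. By (5), both terms lie in $[0,\lambda^dg/4]$. There are two cases.

- If $F_j(z)$ has gap zero at $z'$, then $\|z-z'\|\ge g$.
- Otherwise the flats agree, so $a_j(z')>a_j(z)=a$ and $g_j(z')<\lambda^{-am-i}\le g$. Since $z'\in Z_i$, this forces $g_j(z')\le\lambda^{-am-i-1}\le g/2$. Hence $\|z-z'\|\ge g/2$.

Summing over $j$ and using $d\le\lambda$ shows that $\chi_i$ is $\lambda^m$-Lipschitz on $Z_i$. Extend it to $\mathbb R^d$ with the same constant by McShane's formula $\inf_{z'\in Z_i}\{\chi_i(z')+\lambda^m\|z-z'\|\}$.

**Step 4: the mapping.** Take a binary tree of height $R=\lceil\log_2m\rceil$ with leaves $0,\dots,d$ and $d$ internal nodes. For a node $\nu$, let $\rho_\nu(z)$ be the distance from $z$ to the union of the $Z_i$ over the leaves below $\nu$. Give $h$ one coordinate for each internal node $\nu$ and one for each leaf $i$:
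$$h_\nu=\frac{\rho_{\mathrm{left}(\nu)}-\rho_{\mathrm{right}(\nu)}}{2\lambda},\qquad h_i=\frac{\chi_i}{\lambda^{m+1}}.$$
Each coordinate is $\lambda^{-1}$-Lipschitz and $\lambda\ge2\sqrt{2d+1}$, so $h$ is $\frac12$-Lipschitz. Define $\mathrm{pred}(u,v)$ as follows.

1. Descend from the root, going left at $\nu$ exactly when $v_\nu\le0$. Let $i$ be the leaf reached.
2. Put $\xi=\lambda^{m+1}v_i$. For $s\ge1$, its $s$-th digit is $\mathrm{round}(\lambda^s\xi)-\lambda\,\mathrm{round}(\lambda^{s-1}\xi)$, where $\mathrm{round}(x)=\lfloor x+\frac12\rfloor$.
3. Set $G=\mathcal T$ and scan the first $d$ nonzero digits in order (all of them, if there are fewer). If a digit encodes a list $S$ of valid names with $S\subseteq G$, accept it and set $G=\mathrm{cl}(S)$.
4. Return the first entry of the last accepted list, or a fixed prediction if none was accepted.

The set $G$ only shrinks, and the output belongs to its final value. At most $R+1$ coordinates are read, which proves (b).

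**Step 5: the regret bound.** Let $z=\mu^p$ and $t=\mathrm{pred}(u,v)$, and take any $\eta>\lambda\|v-h(z)\|$. We have $\rho_{\mathrm{root}}(z)=0$, and each step of the descent increases $\rho_\nu(z)$ by at most $2\eta$. So some $z'\in Z_i$ has $\|z-z'\|\le2R\eta$, and therefore
$$|\xi-\chi_i(z')|\le(2R+1)\lambda^m\eta.$$

Put $\delta=7(2R+1)\lambda^{3m}\eta$. If $\delta\ge1$, then $\mathrm{reg}_z(t)\le\delta$. Otherwise apply the claim at $z'$ to obtain a flat $F$. We show that $t\in F$, which is trivial if $F=\mathcal T$.

If $F\ne\mathcal T$, then $M(F)$ is the digit of $\chi_i(z')$ at some position $n_j$. By (5),
$$\lambda^{-n_j}\ge\lambda^{-2m}\delta>6\,|\xi-\chi_i(z')|.$$
The digits of $\chi_i(z')$ are at most $\lambda/4$, so $\lambda^s\chi_i(z')$ has fractional part at most $\frac13$ for every $s\ge0$. Hence $\mathrm{round}(\lambda^s\xi)=\lfloor\lambda^s\chi_i(z')\rfloor$ for $0\le s\le n_j$. The first $n_j$ digits are therefore read correctly, and $M(F)$ is among those scanned.

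When $M(F)$ is reached, $G$ is either $\mathcal T$ or a flat with positive gap at $z'$. So $G$ and $F$ are nested, and $G\subseteq F$ once this digit has been processed. Later digits may be wrong, but they can only shrink $G$. Thus $t\in F$.

In all cases $\mathrm{reg}_z(t)\le d\kappa^d\delta+2R\eta$. Letting $\eta$ decrease to $\lambda\|v-h(z)\|$ and using (4) proves (1) with
$$C=8(2R+1)\,d\,\kappa^d\lambda^{3m+1}.$$

For (c), Cramer's rule applied to the integer vectors $(1,N\beta_t)$ gives $\kappa\le(d+1)(d+1)!\,N^{d+1}$, which yields the bound on $C$. If $v_i$ has $B$ fractional bits, all digits beyond position $B+1$ vanish. Each test $S\subseteq G$ is done by Gaussian elimination. So $\mathrm{pred}$ runs in polynomial time. $\square$

The original guarantee is retained: since $\mathrm{regret}^\psi_p(u,v)\ge\|u-\mu^p\|^2$, the mapping $\mathrm{pred}^*(u)$ is also calibrated with this surrogate.

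Several ingredients have precedents. Realizing a given map as the solution of a convex program is studied in control [13, 14], and the supremum in Step 1 is a variant of Fitzpatrick's function [15]. Covering a space by $d+1$ families of separated pieces is the device of Kolmogorov and Ostrand [16]. The descent is a tournament as in [11]. Here it runs over $d+1$ codes rather than $k$ predictions, which makes its depth independent of $k$.

### 3.1 A Lower Bound on the Number of Reads

The next result assumes nothing about the dimension of the surrogate, the attainment of its infima, or the regularity of the mapping.

**Theorem 4.** *Let $\ell$ be any loss and $p^0\in\Delta_n$. Let $\tau$ be the affine dimension of the columns $\ell_t$ that are optimal at $p^0$, restricted to the support of $p^0$. If $\psi$ is convex and $(\psi,\mathrm{pred})$ is $\ell$-calibrated, then $\mathrm{pred}$ has depth at least $\lceil\log_2(\tau+1)\rceil$.*

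The quantity $\tau$ is the one behind the dimension lower bound of [8]. Let $d_0$ be the affine dimension of all the columns of $\ell$. If $d_0\ge1$, then after rescaling, (2) holds with $d=d_0$. This gives the following.

**Corollary 5.** *Suppose $d_0\ge1$ and some distribution of full support makes every prediction optimal. Then the least depth among all convex $\ell$-calibrated pairs is $\lceil\log_2(d_0+1)\rceil$ or $\lceil\log_2(d_0+1)\rceil+1$.*

For these losses, the $d_0$-dimensional least-squares surrogate needs depth $d_0$ with every calibrated mapping. Indeed, $0$ is interior to the convex hull of the $\alpha_y$. If coordinate $a$ were unread on input $0$, one prediction would be optimal at both $\epsilon e_a$ and $-\epsilon e_a$ for small $\epsilon$. The $a$-th coordinate of $\beta_t$ would then be constant, contradicting the definition of $d_0$. So the exponential saving requires a change of surrogate.

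### 3.2 A Well-Conditioned Surrogate with Polynomial-Time Prediction

Efficient prediction does not depend on high-precision scores. If all coordinates may be read, every parameter can be polynomial.

**Theorem 6.** *Let $\ell$ be succinct and satisfy (2). There is a surrogate $\psi(y,(u,v))=\|u-\alpha_y\|^2+\Phi(u,v)$, with $\Phi\ge0$, of dimension $D=O(d^2b\log(2dN))$, and a mapping $\mathrm{pred}$, such that:*

*(a) each $\psi(y,\cdot)$ is $\frac12$-strongly convex and has a $4$-Lipschitz gradient;*

*(b) (1) holds with $C=O(d^3\sqrt D)$;*

*(c) $\mathrm{pred}$ runs in polynomial time: it reads candidate names from the signs of $v$ and returns the candidate minimizing $u^\top\beta_t$;*

*(d) at inputs with $B$ fractional bits, $\psi$ and its gradient can be computed exactly in polynomial time with $O(d(B+\log(2dN)))$ calls to $\mathrm{pred}^*$.*

The calls in (d) cannot be removed unless P = NP. Otherwise gradient descent, together with (a)–(c), would find an optimal ranking for PD in polynomial time. This obstruction was pointed out by Duchi, Mackey and Jordan [17]. Theorem 6 shows that it can be confined to training.

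## 4 Fast Prediction for Precision@$q$ and Expected Rank Utility

In subset ranking, $\mathcal T$ is the set of permutations $\sigma$ of $r\ge2$ documents, and $\sigma(i)$ is the position of document $i$. We use the losses as defined in [1]. Each is invariant under relabeling the documents, so the uniform distribution on labels makes all permutations optimal. Corollary 5 therefore applies.

Precision@$q$ and expected rank utility have the form
$$\ell(y,\sigma)=c-\sum_i\mathrm{gain}(y_i)\,\mathrm{discount}(\sigma(i)).$$
When gain and discount are nonconstant, the gain vectors span $\mathbb R^r$ and the permuted discount vectors have affine dimension $r-1$. Thus $d_0=r-1$. A convex calibrated method can output a full ranking after evaluating $\lceil\log_2r\rceil+1$ learned functions, and it needs at least $\lceil\log_2r\rceil$.

## 5 Fast Prediction for Mean Average Precision

For $y\in\{0,1\}^r$, with $0/0=0$, the MAP loss is [1]
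$$\ell_{\rm MAP}(y,\sigma)=1-\sum_{i\ge j}\frac{y_iy_j}{\sum_ly_l}\cdot\frac1{\max(\sigma(i),\sigma(j))}.$$
The label vectors with one or two relevant documents span $\mathbb R^{r(r+1)/2}$. To find $d_0$, we determine the symmetric arrays $z$ for which $\sum_{i\ge j}z_{ij}/\max(\sigma(i),\sigma(j))$ does not depend on $\sigma$.

Swapping adjacent documents $i,j$ that are preceded by a set $S$ changes this sum by a nonzero multiple of $z_{ii}-z_{jj}+\sum_{l\in S}(z_{il}-z_{jl})$. So the sum is constant exactly when $z$ is constant on the diagonal and constant off it. Hence $d_0=r(r+1)/2-2$. Eliminating two coordinates gives a succinct factorization with $b,\log N=O(r\log r)$.

Theorems 3 and 6 now give convex surrogates for MAP with polynomial-time prediction, calibrated on the whole simplex. The efficient mapping in [1] is guaranteed only on the set $\mathcal P_{\rm reinforce}$ defined there. The least possible depth is $2\log_2r+O(1)$.

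## 6 Fast Prediction for Pairwise Disagreement

Let $\mathcal Y$ be a finite set of weighted acyclic graphs that is closed under relabeling and contains the graphs with a single unit edge. Then
$$\ell_{\rm PD}(y,\sigma)=\sum_{i<j}(y_{ij}-y_{ji})\,\mathbf 1(\sigma(i)>\sigma(j))+\sum_{i<j}y_{ji}.$$
The label vectors span $\mathbb R^{\binom r2}$, and an adjacent swap changes exactly one indicator. So $d_0=\binom r2$, and the loss is succinct.

We obtain polynomial-time prediction without the acyclicity condition $\mathcal P_{\rm DAG}$ of [1]. For $r=100$, the least depth is 13 or 14. Least squares needs 4950 reads, and a binary tree over all permutations needs 525. These results are consistent with the impossibility theorems of [18], which concern prediction by sorting $r$ scores.

PD also shows why the constant in Theorem 3 is large. Suppose each $p^\top\psi$ has a minimizer $w^p\in[-1,1]^D$, and $\mathrm{regret}^\psi_p(w)\le4\|w-w^p\|^2$. Our surrogate has these properties, by (3) and $h(0)=0$. For each $\sigma$, the uniform distribution on its consecutive edges makes $\sigma$ uniquely optimal, with margin $\epsilon\ge1/\mathrm{poly}(r)$.

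Round $w^p$ to multiples of $1/L$, where $L=\lfloor C\sqrt D/\epsilon\rfloor+1$. By (1), the prediction is still $\sigma$. A mapping of depth $R$ has at most $(2L+1)^R$ outputs on this grid, so $r!\le(2L+1)^R$. With $D$ polynomial and $R=O(\log r)$, this forces $C=2^{\Omega(r)}$.

## 7 Conclusion

Every rank-$d$ loss has a convex calibrated surrogate of dimension $3d+1$ whose predictions use $\log_2d+O(1)$ scores and no combinatorial optimization. For the four ranking losses above, the number of scores is optimal to within one. We have not determined whether the last read can be saved, or whether dimension $d+o(d)$ suffices.

## Appendix

### Proof of Theorem 4

*Proof.* Assume $\tau\ge1$, and let $\mathrm{pred}$ have depth at most $R$. We show that $2^R\ge\tau+1$. Step 3 adapts Gromov's argument on widths of fibers; see [19, Theorem 2.1].

**Step 1: a ball of distributions.** Restrict all vectors to the support of $p^0$. Let $S$ be the set of optimal predictions at $p^0$. For $t\in S$, let $b_t$ be $\ell_t$ minus the average of the columns in $S$. The $b_t$ span a $\tau$-dimensional space $W$ orthogonal to $p^0$, and $0$ is interior to their convex hull in $W$. So there is $\gamma>0$ with $\min_{t\in S}x^\top b_t\le-\gamma\|x\|$ for all $x\in W$.

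Put $p(x)=p^0+x-(\sum_yx_y)p^0$. Then $p(x)^\top(\ell_t-\ell_{t'})=x^\top(b_t-b_{t'})$ for $t,t'\in S$. Choose a closed ball $K\subset W$ about $0$, of small radius $\rho$, and then $0<\epsilon\le\gamma\rho/2$, so that throughout $K$:

- $p(x)$ is a distribution with the same support as $p^0$;
- every $t\notin S$ has regret at least $\epsilon$ at $p(x)$.

Let $U_t=\{x\in K:\mathrm{regret}^\ell_{p(x)}(t)<\epsilon\}$. These sets are open in $K$, and empty for $t\notin S$. Moreover,
$$x\in U_t,\ \|x\|=\rho\quad\Longrightarrow\quad x^\top b_t\le-\gamma\rho/2.\tag{6}$$

**Step 2: a continuous near-minimizer.** Let $H(x)=\inf_wp(x)^\top\psi(w)$, which is finite by calibration. As $x'\to x$ in $K$, we have $(1-\theta)p(x)\le p(x')\le(1+\theta)p(x)$ with $\theta\to0$. Since $\psi\ge0$, the same inequalities hold for the surrogate risks, uniformly in $w$. In particular, $H$ is continuous.

There is $\zeta>0$ such that $\mathrm{regret}^\psi_{p(x)}(w)<\zeta$ implies $x\in U_{\mathrm{pred}(w)}$. Otherwise compactness gives $x_j\to x$ and points $w_j$ with $\mathrm{regret}^\psi_{p(x_j)}(w_j)\to0$, a common prediction $t=\mathrm{pred}(w_j)$, and $x_j\notin U_t$. Then $t$ is suboptimal at $p(x)$ while $p(x)^\top\psi(w_j)\to H(x)$. This contradicts calibration.

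The sets $\{x\in K:\mathrm{regret}^\psi_{p(x)}(w)<\zeta\}$, indexed by $w$, are open and cover $K$. Take a finite subcover, and average its points $w$ with a subordinate partition of unity. By convexity, this gives a continuous $f:K\to\mathbb R^D$ with $\mathrm{regret}^\psi_{p(x)}(f(x))<\zeta$. Hence $x\in U_{\mathrm{pred}(f(x))}$ for all $x\in K$.

**Step 3: each read at most doubles the overlap.** Let $Z\subseteq K$ be compact. Suppose $\pi$ has depth at most $R$ and $x\in U_{\pi(f(x))}$ for all $x\in Z$. We claim that $Z$ is covered by finitely many open subsets of $K$, each inside some $U_t$, with no point in more than $2^R$ of them.

For $R=0$, one set $U_t$ suffices. Otherwise let $i$ be the first coordinate read. By induction, each fiber $Z\cap f_i^{-1}(a)$ has such a cover $\mathcal V_a$ with overlap at most $2^{R-1}$. The compact set $f_i(Z\setminus\bigcup\mathcal V_a)$ omits $a$. So $\mathcal V_a$ also covers $Z\cap f_i^{-1}(I_a)$ for some open interval $I_a\ni a$.

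By the Lebesgue number lemma, cover $f_i(Z)$ by finitely many open intervals $I$, each inside some $I_{a(I)}$, with overlap at most two. The sets $V\cap f_i^{-1}(I)$, for $V\in\mathcal V_{a(I)}$, prove the claim.

**Step 4: the overlap is at least $\tau+1$.** Apply the claim to $K$ and $\mathrm{pred}$. For each nonempty member $V$ of the cover, choose $t(V)\in S$ with $V\subseteq U_{t(V)}$. Let $\{\phi_V\}$ be a subordinate partition of unity, and put $\Psi(x)=\sum_V\phi_V(x)\,b_{t(V)}$.

If $z\in W$ and $\|z\|<\gamma/2$, then (6) gives $x^\top(z-\Psi(x))>0$ on the boundary of $K$. By Brouwer's theorem, $\Psi(x)=z$ for some $x\in K$. So $\Psi(K)$ has nonempty interior in $W$. But it lies in a finite union of convex hulls of at most $2^R$ points each. Hence $2^R-1\ge\tau$. $\square$

### Proof of Theorem 6

*Proof.* We record a new solution only when the one found at a coarser scale is no longer accurate. Step 1 uses the shifted grids of Chan [20]. The bound in Step 2 is a form of Goemans's lemma on geometrically decreasing sums, reported in [21]. Both arguments are given in full.

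**Step 1: nested grids.** Let $m$ be the odd number in $\{d+1,d+2\}$. For a shift $i\in\{0,\dots,m-1\}$ and a level $s\ge0$, consider the open cubes of the grid $\frac im\mathbf 1+2^{-s}\mathbb Z^d$. For fixed $i$, these grids are nested.

For every $z$ and $s$, some shift places $z$ at distance at least $2^{-s}/(2m)$ from the boundary of its level-$s$ cube. Indeed, since $m$ is odd, the numbers $2^si/m$ run through all multiples of $1/m$ modulo $1$. Each of the $d<m$ coordinates of $z$ therefore rules out at most one shift.

**Step 2: few solutions are recorded.** Fix a tie-breaking rule for $\mathrm{pred}^*$. Let $z_Q$ be the center of a level-$s$ cube $Q$. All points of $Q$ are within $\rho_s=d2^{-s}$ of $z_Q$. Assign to each cube a prediction $t_Q$ and a generation as follows.

- A level-0 cube is *fresh*, with generation 1 and $t_Q=\mathrm{pred}^*(z_Q)$.
- A level-$s$ cube $Q$ with parent $P$ inherits the prediction and generation of $P$ if $\mathrm{reg}_{z_Q}(t_P)\le3\rho_s$.
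- Otherwise $Q$ is fresh, $t_Q=\mathrm{pred}^*(z_Q)$, and its generation is one more than that of $P$.

In every case,
$$\mathrm{reg}_z(t_Q)\le4\rho_s\qquad\text{for }z\in Q.\tag{7}$$
If $Q$ is fresh with parent $P$ and $z\in Q$, then $\mathrm{reg}_z(t_P)>2\rho_s\ge2\,\mathrm{reg}_z(t_Q)$.

Take $z$ in a cube of generation $j$, and let $t^*$ be optimal at $z$. Let $t_1,\dots,t_j$ be the predictions of the fresh cubes leading to this cube. Each has more than twice the regret at $z$ of the next. So the $2^{j-1}$ subset sums of the first $j-1$ regrets are distinct. The corresponding subset sums of the integer vectors $N(\beta_{t_l}-\beta_{t^*})\in[-N,N]^d$ must then be distinct too. This gives $2^{j-1}\le(2jN)^d$.

Let $J=O(d\log(2dN))$ be the largest integer satisfying this inequality. All generations are at most $J$. Fresh cubes with the same shift and generation are disjoint.

**Step 3: the penalty.** Let $v$ consist of blocks $v^{ij}\in\mathbb R^b$, one for each shift $i$ and generation $j\le J$. Put $E=mJb$, $D=d+E$ and $\gamma=1/(5\lceil\sqrt E\rceil)$. Write names as vectors in $\{\pm1\}^b$.

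For $u$ in a cube $Q$, let $x_1,\dots,x_{2d}$ be its distances to the facets, and put $\omega_Q(u)=(\sum_f1/x_f)^{-1}$. Then
$$\frac{\min_fx_f}{2d}\le\omega_Q\le\min_fx_f.$$
Let $\theta_f=\omega_Q/x_f$, so that $\sum_f\theta_f=1$, and let $n_f$ be the inward unit normals. Differentiation gives
$$\nabla\omega_Q=\sum_f\theta_f^2n_f,\qquad\omega_Q\nabla^2\omega_Q=2\nabla\omega_Q\nabla\omega_Q^\top-2\sum_f\theta_f^3n_fn_f^\top.$$
Hence $\|\nabla\omega_Q\|\le1$, and $\omega_Q\nabla^2\omega_Q$ has operator norm at most 2.

For $a\ge0$, define
$$\varphi(x,a)=\begin{cases}x^2+a^2,&x\le-a,\\ \frac12(x-a)^2,&-a\le x\le a,\\ \frac32(x-a)^2,&a\le x\le3a,\\ x^2-3a^2,&x\ge3a.\end{cases}$$
This function is $C^1$ and nonnegative, and it vanishes exactly when $x=a$. It satisfies
$$|\varphi-x^2|\le3a^2,\qquad|\partial_x\varphi-2x|\le2a,\qquad|\partial_a\varphi|\le6a.\tag{8}$$

Let $\Phi(u,v)$ be the sum of one term for each coordinate $v^{ij}_l$. If $u$ lies in a fresh cube $Q$ of shift $i$ and generation $j$, the term is
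$$\varphi\big(\mathrm{name}_l(t_Q)\,v^{ij}_l,\ \gamma\,\omega_Q(u)\big).$$
Otherwise the term is $(v^{ij}_l)^2$.

The minimizer of $p^\top\psi$ is $(\mu^p,h(\mu^p))$. Here $h^{ij}(z)=\gamma\,\omega_Q(z)\,\mathrm{name}(t_Q)$ if $z$ lies in such a cube $Q$, and $h^{ij}(z)=0$ otherwise.

**Step 4: convexity and smoothness.** First retain only finitely many fresh cubes. Each term is then $C^1$, including across cube boundaries, by (8). Along a line it is $C^2$ outside finitely many points, because it is piecewise rational.

Let dots denote derivatives along the line, and write a term as $\varphi(x,a)$. Then $\ddot x=0$, $|\dot a|\le\gamma\|\dot u\|$ and $|a\ddot a|\le2\gamma^2\|\dot u\|^2$. The second derivative of the term is $\partial_a\varphi\cdot\ddot a$ plus one of
$$2\dot x^2+2\dot a^2,\qquad(\dot x-\dot a)^2,\qquad3(\dot x-\dot a)^2,\qquad2\dot x^2-6\dot a^2.$$
Each of these four expressions lies between $\frac12\dot x^2-6\dot a^2$ and $4\dot x^2+12\dot a^2$. By (8), the second derivative lies between
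$$\tfrac12\dot x^2-18\gamma^2\|\dot u\|^2\quad\text{and}\quad4\dot x^2+24\gamma^2\|\dot u\|^2.$$

Sum the $E$ terms, add $2\|\dot u\|^2$ from the least-squares part, and use $25E\gamma^2\le1$. The second derivative of $\psi(y,\cdot)$ in any unit direction then lies in $[\frac12,4]$. So both $\psi(y,\cdot)-\frac14\|\cdot\|^2$ and $2\|\cdot\|^2-\psi(y,\cdot)$ are convex. Convexity survives the pointwise limit in which all fresh cubes are retained. This proves (a).

**Step 5: prediction.** The candidates are one fixed prediction and all valid names among the vectors $\mathrm{sign}(v^{ij})$. Return a candidate minimizing $u^\top\beta_t$. This gives (c).

Let $z=\mu^p$, and take any $\eta>2\sqrt{\mathrm{regret}^\psi_p(u,v)}$. By (a), both $\|u-z\|$ and $\|v-h(z)\|$ are less than $\eta$. If $\eta\ge\gamma/(4dm)$, the regret is at most $1\le4dm\eta/\gamma$. Otherwise take the largest $s\ge0$ with $\gamma2^{-s}/(4dm)>\eta$, so that $2^{-s}\le8dm\eta/\gamma$.

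By Step 1, some level-$s$ cube $P$ contains $z$ at distance at least $2^{-s}/(2m)$ from its boundary. Let $Q\supseteq P$ be the fresh cube from which $P$ takes its prediction. Then $\gamma\,\omega_Q(z)\ge\gamma2^{-s}/(4dm)>\eta$. All signs in the corresponding block are therefore correct, and $t_P$ is a candidate.

By (7), this candidate has regret at most $32d^2m\eta/\gamma$. Comparing candidates with $u$ in place of $z$ adds at most $\eta$. Hence (1) holds with $C=66d^2m/\gamma=O(d^3\sqrt D)$, which proves (b).

**Step 6: evaluation.** Let $u\in2^{-B}\mathbb Z^d$. For each shift, descend through the cubes containing $u$, making one call to $\mathrm{pred}^*$ per level. Stop if $u$ falls on a boundary.

Regrets at $u$ are multiples of $2^{-B}/N$. Once $4\rho_s<2^{-B}/N$, the current prediction is optimal at $u$, by (7). Its regret at the center of any finer level-$s'$ cube containing $u$ is then at most $\rho_{s'}$, so no further fresh cube contains $u$. Thus $O(B+\log(2dN))$ levels per shift identify all the terms of $\Phi(u,v)$.

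Inside a fresh cube, the gradient of a term is given by its formula. If $u$ lies in no fresh cube of the term's shift and generation, then by (8) the term at $(u',v')$ differs from $(v'^{\,ij}_l)^2$ by at most $3\gamma^2\|u'-u\|^2$. Its gradient at $(u,v)$ is therefore that of the square. This proves (d). $\square$
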